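\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\GG}{\mathbb{G}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exmp}{Example}[section]
\newproof{pf}{Proof}

\begin{document}
\begin{frontmatter}

\title{Laplacian Controllability of Cascades of Antiregular Graphs with Arbitrary Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A cascade of antiregular graphs is formed by joining the terminal vertex of each graph to a degree-repeating vertex of the next. Hsu and Yang proved that a cascade of identical antiregular graphs is Laplacian controllable by one input at a degree-repeating vertex of the first graph, and asked what happens when the sizes differ. We give a necessary and sufficient condition for this controllability, and the exact dimension of the controllable subspace, for every sequence of sizes. Only the eigenvalue $3$ can be uncontrollable, and this happens exactly when a four-vertex graph is followed by a pattern of small graphs described by congruences modulo $3$. In particular, antiregular graphs with at least three vertices can be cascaded in any order, and arbitrary ones in nondecreasing order. If all sizes are at least three, a link may also start from the dominating vertex of any graph that is no smaller than its predecessors. An example shows that this last restriction cannot be dropped.
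\end{abstract}

\end{frontmatter}

\section{Introduction}
Large networks of sensors, vehicles or power converters are often operated by a local rule under which each unit moves its state toward the states of its neighbors. Supplying every unit with its own control signal is costly, so a designer would like a topology that can be steered from a single point. This requirement is the single-input Laplacian controllability of the underlying graph~\cite{rah09}. Selecting the fewest actuated states of a general linear system is NP-hard~\cite{ols14}, and explicit families of controllable graphs are therefore valuable. The two basic ones are the path, which is controllable from an end vertex~\cite{par12}, and the antiregular graph, which is controllable from either of its two vertices of equal degree~\cite{agu15}. The first has small degrees and a large diameter. The second has diameter two and a vertex adjacent to all others.

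Several constructions lie between these extremes. Hsu joined an antiregular graph to a path~\cite{hsu17}, and joined two antiregular graphs of almost the same size~\cite{hsuthr}. Hsu and Yang~\cite{hy19} considered $n$ copies of the $k$-vertex antiregular graph, with the terminal vertex of each copy linked to a degree-repeating vertex of the next. We call such a graph a cascade. Their main theorem is that its Laplacian eigenvalues are simple and that it is controllable from a degree-repeating vertex of the first copy, or from one extra vertex attached there. In~\cite[Section~3.2]{hsuint}, each link may start from either the terminal or the dominating vertex, and the extra vertex is replaced by a path. Other controllable families come from graph products~\cite{and20} and from bipartite graphs with nested neighborhoods~\cite{als24}.

In the constructions of~\cite{hy19,hsuint} the antiregular graphs all have the same size, and the proofs rely on the resulting Kronecker product structure. Some restriction is needed, since the four-vertex antiregular graph followed by the two-vertex one is not controllable. Hsu and Yang recalled this example and asked whether, and how, antiregular graphs of different sizes can be interconnected without losing controllability~\cite[Section~4]{hy19}. To our knowledge the question has remained open.

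The main contribution of this paper is a complete answer for their interconnection scheme. For any positive integers $k_1,\dots,k_n$, Theorem~\ref{thm:main} determines the dimension of the controllable subspace of the cascade with these sizes, when the input is at a degree-repeating vertex of the first graph. The rule is as follows. For each entry $4$ in the sequence, take the longest string of entries from $\{1,2,3,5,6\}$ that comes immediately after it. One dimension is lost if the string contains no $6$, its sum is $2$ modulo $3$, and the part of the string after each $5$ also has sum $2$ modulo $3$. Nothing else is ever lost. Consequently, \emph{every cascade of antiregular graphs with at least three vertices each is controllable, whatever the sizes and their order}, and every finite collection of antiregular graphs gives a controllable cascade once it is sorted by size. The controllability results of~\cite{hy19} are the cases $(k,\dots,k)$ and $(1,k,\dots,k)$.

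The second contribution concerns the scheme of~\cite{hsuint}. For sizes at least three, we show that controllability holds provided that each graph linked through its dominating vertex is at least as large as all earlier ones (Theorem~\ref{thm:mixed}). This condition is only sufficient, but without it there is a counterexample. We also show that a cascade of identical graphs is controllable for a class of graphs much wider than the antiregular ones (Theorem~\ref{thm:general}).

Three known ideas enter the proofs. The observation that, away from finitely many eigenvalues, an eigenvector is constant on all but two vertices of the first antiregular graph is from~\cite{hy19,hsuint}. Replacing a subnetwork by its driving-point response is the usual Schur complement or Kron reduction~\cite{dor13}. Following intervals under fractional linear maps is the idea behind the ping-pong argument in group theory; see, for example,~\cite{alp93}. What is new is the analysis of the exceptional eigenvalues when the sizes differ. For each of them we find a union of at most three intervals that contains the responses of all cascades, and compare it with the responses that destroy controllability.

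Section~2 fixes the notation and introduces the response of a rooted graph. Section~3 contains the results, their proofs and examples. Section~4 closes with some remaining questions.

\section{Preliminaries}
All graphs are finite, simple and connected. The entries of a vector are indexed by vertices. We write $\one$ for the all-ones vector and $e_v$ for the standard basis vector of the vertex $v$. The Laplacian matrix $\Lap_G$ of a graph $G$ is its degree matrix minus its adjacency matrix. If $G$ has $m$ vertices, the eigenvalues of $\Lap_G$ lie in $[0,m]$ and its kernel is spanned by $\one$. A vertex is \emph{terminal} if it has degree one and \emph{dominating} if it is adjacent to all other vertices.

The controlled consensus dynamics on $G$ are
\begin{equation}\label{eq:dyn}
\dot x=-\Lap_G\,x+Bu ,
\end{equation}
and the controllable subspace is spanned by the columns of $B,\Lap_GB,\Lap_G^2B,\dots$. Since $\Lap_G$ is symmetric, the Popov--Belevitch--Hautus test takes the following form.

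\begin{thm}[cf.~\cite{chen99}]\label{thm:pbh}
The orthogonal complement of the controllable subspace of~\eqref{eq:dyn} is the direct sum over $\lambda\in\mathbb R$ of the spaces $\{x:\Lap_Gx=\lambda x,\ B^Tx=0\}$.
\end{thm}

A \emph{rooted graph} is a graph $G$ with a distinguished vertex $r$. We call it \emph{controllable} if~\eqref{eq:dyn} is controllable with $B=e_r$. Equivalently, the space
\[
U_G(\lambda):=\{x:\Lap_Gx=\lambda x,\ x_r=0\}
\]
is zero for every real $\lambda$. In that case all eigenvalues of $\Lap_G$ are simple.

We compute in $\mathbb R\cup\{\infty\}$ with the rules $a+\infty=\infty$, $a/\infty=0$, and $a/0=\infty$ for $a\ne0$. The symbol $(a,\infty]$ stands for $(a,\infty)\cup\{\infty\}$.

\begin{lem}\label{lem:line}
For a rooted graph $G$ and a real number $\lambda$, the set
\[
\{(x_r,f):(\Lap_G-\lambda I)x=fe_r\}
\]
is a line through the origin of $\mathbb R^2$. It is the line $f=0$ if and only if some eigenvector for $\lambda$ is nonzero at $r$.
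\end{lem}
\begin{pf}
Suppose that $\Lap_Gv=\lambda v$ and $v_r\neq0$. Multiplying the equation by $v^T$ gives $f=0$, and the multiples of $v$ give all values of $x_r$. If there is no such $v$, then $e_r$ is orthogonal to the kernel of the symmetric matrix $\Lap_G-\lambda I$. The equation is then solvable for every $f$, and $x_r$ is a well-defined linear function of $f$.\qed
\end{pf}

The ratio $x_r/f\in\mathbb R\cup\{\infty\}$ on this line is called the \emph{response} of $G$ and is denoted by $g_G(\lambda)$. If $\lambda$ is not an eigenvalue, then $g_G(\lambda)=e_r^T(\Lap_G-\lambda I)^{-1}e_r$. By the lemma,
\begin{equation}\label{eq:mult}
\dim\ker(\Lap_G-\lambda I)=\dim U_G(\lambda)+
\begin{cases}1&\text{if }g_G(\lambda)=\infty,\\0&\text{otherwise.}\end{cases}
\end{equation}

Let $C$ be a controllable rooted graph with root $r$ and $k-2\ge1$ vertices. Add a vertex $d$ adjacent to every vertex of $C$, and then a vertex $t$ adjacent only to $d$. The resulting $k$-vertex graph $F$, still rooted at $r$, is called the \emph{cell} with \emph{core} $C$. The vertex $d$ is dominating and $t$ is terminal. We put
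\[
H(F):=\{1+\theta:\theta\text{ is a nonzero eigenvalue of }\Lap_C\}\subset(1,k-1].
\]

For $k\ge2$ there is exactly one connected $k$-vertex graph in which just one pair of vertices has equal degrees~\cite{mer03}. It is the \emph{antiregular graph} $A_k$, and the two vertices are called \emph{degree-repeating}. It has the following recursive description. Let $A_1$ be a single vertex $r=t$, let $A_2$ be an edge $\{r,t\}$, and for $k\ge3$ let $A_k$ be the cell with core $A_{k-2}$. Each $A_k$ is controllable~\cite{agu15}, as also follows by induction from Lemma~\ref{lem:cell} below. For $k\ge 2$ the root is degree-repeating. For $k\le3$ the graph $A_k$ is a path from $r$ to $t$. For $k\ge4$, exchanging the two degree-repeating vertices is an automorphism, so it does not matter which one is the root.

The Laplacian spectrum of $A_k$ is $\{0,1,\dots,k\}\setminus\{\lceil k/2\rceil\}$~\cite{mer94,agu15}. Hence, for $k\ge3$, the set $H(A_k)$ equals
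\[
H_k:=\{2,\dots,k-1\}\setminus\{\lceil k/2\rceil\}.
\]
We also set $H_1=H_2=\emptyset$. For an integer $\lambda\ge2$,
\begin{equation}\label{eq:notH}
\lambda\notin H_k\iff k\le\lambda\ \text{ or }\ k\in\{2\lambda-1,2\lambda\}.
\end{equation}

\section{Main Results}
We first determine the effect of placing one cell in front of an arbitrary rooted graph. Let $F$ be a $k$-vertex cell with core $C$, let $w\in\{t,d\}$, and let $G'$ be a graph with root $r'$ that is disjoint from $F$. Form $G$ by adding the edge $\{w,r'\}$, and root $G$ at the root $r$ of $F$. We call $w$ the \emph{exit} of $F$. Fix a real $\lambda$ and write $g=g_G(\lambda)$ and $g'=g_{G'}(\lambda)$. We allow $G'$ to be empty, with the conventions $G=F$, $g'=\infty$ and $U_{G'}(\lambda)=0$. For $\lambda\neq1$ put
\[
c:=\frac{\lambda-2}{\lambda-1},\qquad \Delta:=\lambda(\lambda-1)(k-\lambda).
\]

\begin{lem}\label{lem:cell}
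The following statements hold.
\begin{enumerate}
\item[(i)] We have $\dim U_G(\lambda)=\dim U_{G'}(\lambda)+1$ in each of the two cases
\begin{align}
&w=t,\quad \lambda\in H(F),\quad g'=-c-\frac1\Delta,\label{eq:critt}\\
&w=d,\quad \lambda\in H(F)\cup\{1\},\quad g'=-1-\frac{\lambda-1}{\lambda(k-\lambda)}.\label{eq:critd}
\end{align}
In all other cases $\dim U_G(\lambda)=\dim U_{G'}(\lambda)$.
\item[(ii)] If $\lambda\in H(F)$, or if $\lambda=1$ and $g'=\infty$, then $g=\infty$.
\item[(iii)] If $\lambda\notin H(F)\cup\{1\}$, then $\sigma:=g_C(\lambda-1)$ is finite and
\begin{equation}\label{eq:rec}
g=\sigma+\frac{1}{\Delta+\eta},\qquad
\eta:=\begin{cases}1/(c+g')&\text{if }w=t,\\ (\lambda-1)^2/(1+g')&\text{if }w=d.\end{cases}
\end{equation}
\end{enumerate}
\end{lem}
\begin{pf}
Split a vector $x$ on $G$ into its part $y$ on $F$ and its part $z$ on $G'$, and let $h=y_w-z_{r'}$. If $G'$ is empty, let $h=0$. The equation $(\Lap_G-\lambda I)x=fe_r$ is equivalent to
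\[
(\Lap_F-\lambda I)y=fe_r-he_w,\qquad(\Lap_{G'}-\lambda I)z=he_{r'}.
\]
Given $y$ and $h$, Lemma~\ref{lem:line} shows that the second equation has a solution with $z_{r'}=y_w-h$ if and only if
\begin{equation}\label{eq:match}
y_w=(1+g')h .
\end{equation}
For $g'=\infty$ this condition is to be read as $h=0$. The solution $z$ is unique modulo $U_{G'}(\lambda)$. With $y_C$ denoting the restriction of $y$ to the core, the first equation reads
\begin{align}
(\Lap_C-(\lambda-1)I)\,y_C&=y_d\one+fe_r,\label{eq:E1}\\
(k-1-\lambda)y_d-\one^Ty_C-y_t&=-h\,\delta_{wd},\label{eq:E2}\\
(1-\lambda)y_t-y_d&=-h\,\delta_{wt},\label{eq:E3}
\end{align}
where $\delta$ is the Kronecker symbol. In handling~\eqref{eq:E2} we use the identity
\[
(k-1-\lambda)(1-\lambda)=k-1-\lambda(k-\lambda).
\]

(i) By the above, $\dim U_G(\lambda)-\dim U_{G'}(\lambda)$ is the dimension of the space of solutions $(y,h)$ of \eqref{eq:match}--\eqref{eq:E3} with $f=0$ and $y_r=0$. Write $y_C=a\one+p$ with $\one^Tp=0$. Then~\eqref{eq:E1} and $y_r=0$ become
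\[
y_d=(1-\lambda)a,\qquad \Lap_Cp=(\lambda-1)p,\qquad p_r=-a .
\]
Suppose that $\lambda\notin H(F)$. Then $p=0$, so $a=y_d=0$. If $w=t$, equations \eqref{eq:E2} and~\eqref{eq:E3} give $y_t=h=0$. If $w=d$, they give $y_t=h$ and $(1-\lambda)h=0$. In view of~\eqref{eq:match}, there is then a nonzero solution exactly when $\lambda=1$ and $g'=-1$, and it is unique up to scaling.

Suppose that $\lambda\in H(F)$. Since $C$ is controllable, the eigenvalue $\lambda-1$ of $\Lap_C$ is simple and its eigenvector is nonzero at $r$. Each $a$ therefore determines exactly one $p$. Solving \eqref{eq:E2} and~\eqref{eq:E3} gives
\[
\begin{array}{lll}
y_t=(1-\lambda(k-\lambda))a,\quad&h=-\Delta a\quad&\text{if }w=t,\\[2pt]
y_t=a,&h=\lambda(k-\lambda)a\quad&\text{if }w=d.
\end{array}
\]
As $1<\lambda<k$, we have $h\ne0$ whenever $a\neq0$. This one-dimensional family satisfies~\eqref{eq:match} exactly when $g'=y_w/h-1$, which is the value in \eqref{eq:critt} or~\eqref{eq:critd}.

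(ii) It suffices to find a solution with $f=h=0$ and $y_r\ne0$. If $\lambda\in H(F)$, take $y_d=y_t=0$ and let $y_C$ be an eigenvector of $\Lap_C$ for $\lambda-1$. If $\lambda=1$ and $g'=\infty$, take $y_C=\one$, $y_d=0$ and $y_t=2-k$.

(iii) Here $\lambda-1$ is not an eigenvalue of $\Lap_C$. Put $y_d=(1-\lambda)q$. Then~\eqref{eq:E1} is equivalent to $y_C=f(\Lap_C-(\lambda-1)I)^{-1}e_r+q\one$, and so
\[
y_r=\sigma f+q,\qquad \one^Ty_C=(k-2)q-\frac{f}{\lambda-1}.
\]
Equations \eqref{eq:E3}, \eqref{eq:E2} and~\eqref{eq:match}, in this order, become
\[
y_t=q+\frac{h}{\lambda-1},\qquad f=\Delta q+h,\qquad q=(c+g')h
\]
if $w=t$, and
\[
y_t=q,\qquad f=\Delta q-(\lambda-1)h,\qquad(1-\lambda)q=(1+g')h
\]
if $w=d$. In either case choose $(q,h)\neq(0,0)$ satisfying the third equation, and define $y_t$ and $f$ by the first two. Then $(q,f)\ne(0,0)$ and $f/q=\Delta+\eta$. Hence $(y_r,f)\neq(0,0)$ and $g=y_r/f=\sigma+q/f$.\qed
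\end{pf}

The counterpart for a single vertex refines~\cite[Corollary~3.9]{hy19}.

\begin{lem}\label{lem:vertex}
Let $G$ be obtained from a possibly empty rooted graph $G'$ by attaching a new root to $r'$. Then $\dim U_G(\lambda)=\dim U_{G'}(\lambda)$ and
\[
g=\phi_\lambda(g'):=\frac{1}{-\lambda+1/(1+g')}.
\]
\end{lem}
\begin{pf}
Split the equation as in the preceding proof, now with a scalar $y$. The conditions are $-\lambda y=f-h$ and $y=(1+g')h$. Thus $y=f=0$ forces $h=0$, and a nonzero solution has $f/y=-\lambda+1/(1+g')$.\qed
\end{pf}

From now until Theorem~\ref{thm:general}, the graph placed in front of $G'$ is $A_k$. For $k\le2$ its exit is always $t$. For $k\le 3$ and $w=t$, adding it amounts to $k$ applications of Lemma~\ref{lem:vertex}. For $k\ge3$ the constant $\sigma$ in~\eqref{eq:rec} is $\sigma_k(\lambda):=g_{A_{k-2}}(\lambda-1)$. By~\eqref{eq:notH}, we need it in only two ranges.

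\begin{lem}\label{lem:sigma}
Let $\lambda\ge3$ be an integer.
\begin{enumerate}
\item[(i)] If $3\le k\le\lambda$, then $\sigma_k(\lambda)\ge-c/(\lambda-k+1)$.
\item[(ii)] If $k\in\{2\lambda-1,2\lambda\}$, then $\sigma_k(\lambda)\ge-\frac12$.
\end{enumerate}
Moreover, $\sigma_4(2)=0$, $\sigma_5(3)=-\frac12$ and $\sigma_6(3)=\frac14$.
\end{lem}
\begin{pf}
(i) Let $m=k-2$, and expand $e_r$ in an orthonormal Laplacian eigenbasis of $A_m$. The squared coefficient of the eigenvalue $0$ is $1/m$. The other squared coefficients add up to $(m-1)/m$, and their eigenvalues are at most $m<\lambda-1$. Therefore
\[
-\sigma_k(\lambda)\le\frac{1}{m(\lambda-1)}+\frac{m-1}{m(\lambda-1-m)}
=\frac{\lambda-2}{(\lambda-1)(\lambda-k+1)} .
\]
(ii) Direct inversion gives $\sigma_3(2)=g_{A_1}(1)=-1$ and $\sigma_4(2)=g_{A_2}(1)=0$. For $j\ge3$ and $\mu=\lceil j/2\rceil$, formula~\eqref{eq:rec} with $G'$ empty gives
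\[
\sigma_{j+2}(\mu+1)=g_{A_j}(\mu)=\sigma_j(\mu)+\frac{1}{\mu(\mu-1)(j-\mu)}>\sigma_j(\mu).
\]
The cases $j=3,4$ yield $\sigma_5(3)=-\frac12$ and $\sigma_6(3)=\frac14$. The bound follows by induction on $\lambda$.\qed
\end{pf}

The next two lemmas give sets of responses that are preserved when an antiregular graph is added.

\begin{lem}\label{lem:large}
Let $\lambda\ge3$ be an integer and let $g'\in(-\frac12,\infty]$. Then $g\in(-\frac12,\infty]$ in each of the following cases:
\begin{enumerate}
\item[(a)] $k>\lambda$, with either exit;
\item[(b)] $3\le k\le\lambda$ and $w=t$;
\item[(c)] $k\le2$ and $\lambda\ge4$.
\end{enumerate}
\end{lem}
\begin{pf}
Since $c\ge\frac12$, the number $\eta$ in~\eqref{eq:rec} is finite and nonnegative for both exits.

(a) If $\lambda\in H_k$, then $g=\infty$. Otherwise $k\in\{2\lambda-1,2\lambda\}$ and $\Delta>0$, so $g>\sigma_k(\lambda)\ge-\frac12$.

(b) If $k=\lambda$, then $\Delta=0$ and $g=g'+c+\sigma_k(\lambda)$, where $c+\sigma_k(\lambda)\ge0$ by Lemma~\ref{lem:sigma}. If $k<\lambda$, then $\lambda\ge4$ and
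\[
\eta<\frac{1}{c-\frac12}=\frac{2(\lambda-1)}{\lambda-3}\le2(\lambda-1),\qquad\Delta\le-4(\lambda-1).
\]
Thus $\Delta+\eta<-2(\lambda-1)$. Lemma~\ref{lem:sigma} gives $\sigma_k(\lambda)\ge-c/2$, and so
\[
g>-\frac c2-\frac1{2(\lambda-1)}=-\frac12 .
\]

(c) We have $-\lambda+1/(1+g')<-2$, so $\phi_\lambda(g')\in(-\frac12,0)$. Apply this once or twice.\qed
\end{pf}

\begin{lem}\label{lem:two}
Let $\lambda=2$ and $g'\in J:=(-1,-\frac12]\cup(0,\infty]$. If $w=t$ or $k\ge5$, then $g\in J$.
\end{lem}
\begin{pf}
The map $\phi_2(g')=-(1+g')/(1+2g')$ exchanges the two intervals of $J$, which settles $k\le3$. For $k=4$, formula~\eqref{eq:rec} gives $g=1/(4+1/g')$. This is positive because $1/g'$ is finite and at least $-2$ on $J$. For $k\ge5$ we have $2\in H_k$, so $g=\infty$.\qed
\end{pf}

Now let $k_1,\dots,k_n$ be positive integers. Take disjoint copies of $A_{k_1},\dots,A_{k_n}$, called \emph{blocks}, and denote the vertices $r,t,d$ of the $i$th block by $r_i,t_i,d_i$. The \emph{cascade} $\GG(k_1,\dots,k_n)$ is obtained by adding the edges $\{t_i,r_{i+1}\}$ for $1\le i<n$. Its root is $r_1$. We write $g_i(\lambda)$ for the response of $\GG(k_i,\dots,k_n)$ and put $g_{n+1}(\lambda)=\infty$.

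The case $\lambda=3$ is where congruences appear. Note that $3\notin H_k$ exactly when $k\in\{1,2,3,5,6\}$. For $0\le i\le n$, the \emph{run after $i$} is the longest string of indices $i+1,\dots,j$ with
\[
k_{i+1},\dots,k_j\in\{1,2,3,5,6\}.
\]
It may be empty. Let $s_i:=k_{i+1}+\dots+k_j$, with $s_i=0$ for an empty run. The run is \emph{tuned} if every index $l$ in it satisfies
\[
k_l\in\{1,2,3\},\qquad\text{or}\qquad k_l=5\ \text{ and }\ s_l\equiv2\pmod 3 .
\]
An index $i\ge1$ is \emph{defective} if $k_i=4$, the run after $i$ is tuned, and $s_i\equiv2\pmod3$. Consider the disjoint intervals
\[
I_0:=(0,\infty],\qquad I_1:=(-\tfrac12,-\tfrac13],\qquad I_2:=(-1,-\tfrac23]
\]
and their right endpoints $\gamma_0=\infty$, $\gamma_1=-\frac13$, $\gamma_2=-\frac23$. Subscripts of $I$ and $\gamma$ are read modulo~$3$.

\begin{lem}\label{lem:three}
Let $0\le i\le n$. If the run after $i$ is tuned, then $g_{i+1}(3)=\gamma_{s_i}$. Otherwise $g_{i+1}(3)\in(I_0\cup I_1\cup I_2)\setminus\{\gamma_0,\gamma_1,\gamma_2\}$.
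\end{lem}
\begin{pf}
We first describe how a block of size $k\in\{1,2,3,5,6\}$ acts on a response $g'\in I_0\cup I_1\cup I_2$.

The map $\phi_3(g')=-(1+g')/(2+3g')$ has derivative $(2+3g')^{-2}>0$. It has the two cycles
\[
0\mapsto-\tfrac12\mapsto-1\mapsto0,\qquad \infty\mapsto-\tfrac13\mapsto-\tfrac23\mapsto\infty .
\]
So for $k\le3$ the block maps $I_a$ bijectively onto $I_{a+k}$ and sends $\gamma_a$ to $\gamma_{a+k}$.

For $k=5,6$ we have $\eta=1/(\frac12+g')$, which ranges over $[0,2)$, $[6,\infty)$ and $[-6,-2)$ on $I_0$, $I_1$ and $I_2$, respectively. Thus $\eta$ is finite and $\eta\ge-6$, with equality only for $g'=\gamma_2$. By~\eqref{eq:rec} and Lemma~\ref{lem:sigma},
\[
g=-\frac12+\frac1{12+\eta}\quad(k=5),\qquad g=\frac14+\frac1{18+\eta}\quad(k=6).
\]
For $k=5$ it follows that $g\in I_1$, and that $g=\gamma_1$ if and only if $g'=\gamma_2$. For $k=6$ it follows that $g\in(\frac14,\frac13]\subset I_0\setminus\{\gamma_0\}$.

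We now use downward induction on $i$. If the run after $i$ is empty, then $i=n$ or $3\in H_{k_{i+1}}$, and $g_{i+1}(3)=\infty=\gamma_0$. Otherwise the run consists of $i+1$ followed by the run after $i+1$, and $s_i=k_{i+1}+s_{i+1}$. By the description above and the induction hypothesis, $g_{i+1}(3)$ lies in $I_0\cup I_1\cup I_2$. It is a right endpoint exactly when the run after $i+1$ is tuned and, in addition, either $k_{i+1}\le3$, or $k_{i+1}=5$ and $s_{i+1}\equiv2\pmod3$. This says that the run after $i$ is tuned. The endpoint is then $\gamma_{s_i}$, where for $k_{i+1}=5$ we use $2+5\equiv1\pmod 3$.\qed
\end{pf}

\begin{thm}\label{thm:main}
Let $k_1,\dots,k_n$ be any positive integers, with sum $N$, and let $\nu$ be the number of defective indices. For one input connected to the vertex $r_1$ of $\GG(k_1,\dots,k_n)$, the controllable subspace has dimension $N-\nu$. In particular, the cascade is Laplacian controllable by this input if and only if no index is defective.

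Every Laplacian eigenvalue other than $3$ is simple, and its eigenvector is nonzero at $r_1$. The multiplicity of $3$ is $\nu+1$ if the run after $0$ is tuned and $s_0\equiv0\pmod3$, and it is $\nu$ otherwise.
\end{thm}
\begin{pf}
Build the cascade $\GG$ from its last block to its first. By Lemmas~\ref{lem:cell}(i) and~\ref{lem:vertex}, $\dim U_\GG(\lambda)$ is the number of indices $i$ such that
\begin{equation}\label{eq:count}
\lambda\in H_{k_i}\quad\text{and}\quad
g_{i+1}(\lambda)=-\frac{\lambda-2}{\lambda-1}-\frac1{\lambda(\lambda-1)(k_i-\lambda)} .
\end{equation}
Let $\lambda\in H_{k_i}$, so that $\lambda$ is an integer with $2\le\lambda<k_i$. Denote the right-hand side of the equation in~\eqref{eq:count} by $\tau$.

If $\lambda\ge4$, then $\tau<-\frac23$. Starting from $g_{n+1}(\lambda)=\infty$, Lemma~\ref{lem:large} gives $g_{i+1}(\lambda)\in(-\frac12,\infty]$. So~\eqref{eq:count} fails.

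If $\lambda=2$, then $k_i\ge5$ and $\tau=-1/(2(k_i-2))\in[-\frac16,0)$. Lemma~\ref{lem:two} gives $g_{i+1}(2)\in J$, and~\eqref{eq:count} fails again.

If $\lambda=3$, then $k_i=4$ or $k_i\ge7$, and $\tau=-\frac12-1/(6(k_i-3))$. For $k_i\ge7$ this number lies in $(-\frac23,-\frac12)$, which is disjoint from $I_0\cup I_1\cup I_2$. For $k_i=4$ it equals $\gamma_2$. By Lemma~\ref{lem:three}, condition~\eqref{eq:count} holds if and only if $i$ is defective.

Thus $\dim U_\GG(3)=\nu$ and $U_\GG(\lambda)=0$ for $\lambda\ne3$. Theorem~\ref{thm:pbh} gives the dimension of the controllable subspace. The multiplicities follow from~\eqref{eq:mult} and from Lemma~\ref{lem:three} with $i=0$.\qed
\end{pf}

\begin{cor}\label{cor:any}
The cascade $\GG(k_1,\dots,k_n)$ is Laplacian controllable by an input connected to $r_1$ whenever no entry $1$ or $2$ occurs later in the sequence than an entry $4$. This includes the following cases:
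\begin{enumerate}
\item[(a)] all $k_i$ are at least $3$, in any order;
\item[(b)] no $k_i$ equals $4$, in any order;
\item[(c)] $k_1\le k_2\le\dots\le k_n$.
\end{enumerate}
\end{cor}
\begin{pf}
Suppose that $i$ is defective. Among $i$ and the indices of the run after it, let $l$ be the last one with $k_l\in\{4,5\}$. Then $s_l\equiv2\pmod3$, and all terms of the sum $s_l$ belong to $\{1,2,3\}$. One of them must be $1$ or $2$.\qed
\end{pf}

\begin{exmp}
The first index of $(4,2)$ is defective. This is the counterexample recalled in~\cite{hy19}. Appending a block of size $5$ or $6$ to it restores controllability, whereas appending a block of any size $k\ge7$ does not.

The first index of $(4,1,5,2)$ is also defective, because $s_1=8$ and $s_3=2$. List the vertices of $A_4$ as $r,\bar r,d,t$ and those of $A_5$ as $r,\bar r,v,d,t$, where $\bar r$ is the second degree-repeating vertex. Then
\[
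(\,0,-1,1,1\mid-2\mid1,-2,1,1,1\mid-2,1\,)
\]
is an eigenvector for the eigenvalue $3$ that vanishes at $r_1$.
\end{exmp}

When controllability fails, the theorem also shows how to restore it at the least cost.

\begin{cor}\label{cor:repair}
Suppose that the input at $r_1$ is kept. The minimum number of additional inputs that make $\GG(k_1,\dots,k_n)$ Laplacian controllable is $\nu$. It suffices to connect one input to the second degree-repeating vertex of each block with a defective index.
\end{cor}
\begin{pf}
At least $\nu$ inputs are needed, by Theorem~\ref{thm:pbh} and $\dim U_\GG(3)=\nu$. For sufficiency, let $0\ne x\in U_\GG(3)$, and let $i$ be the first block on which $x$ is not identically zero. Then $x_{r_i}=0$; for $i>1$ this follows from the eigenvalue equation at $t_{i-1}$. Hence $x$ restricts to an element of $U_{\GG(k_i,\dots,k_n)}(3)$ that is nonzero on its first block. By the proofs of Lemmas~\ref{lem:cell}(i) and~\ref{lem:vertex}, condition~\eqref{eq:count} holds and the mean $a$ of $x$ over the core of this block is nonzero. So $i$ is defective, and the core consists of the two degree-repeating vertices. The value of $x$ at the second one is $2a\ne0$.\qed
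\end{pf}

Equal blocks impose divisibility conditions on the number of vertices. With unequal blocks, the number of vertices and the diameter can be prescribed independently.

\begin{cor}\label{cor:design}
Let $N,D$ be integers with $2\le D\le N-1$, and write $D+1=3n+\rho$ with $\rho\in\{0,1,2\}$. There is a controllable cascade with $N$ vertices, diameter $D$ and maximum degree $\lceil(N-\rho)/n\rceil-1$.
\end{cor}
\begin{pf}
Split $N-\rho\ge3n$ into $n$ sizes that differ by at most one, so that each is at least $3$. If $\rho>0$, put a block of size $\rho$ in front. The cascade is controllable by Corollary~\ref{cor:any}. For $k\ge3$ the graph $A_k$ has diameter $2$, attained between $r$ and $t$, so the cascade has diameter $\rho+3n-1=D$. Since $r$ and $t$ are not adjacent in such a block, their degrees are at most $k-1$ even after the links are added. The maximum degree is therefore that of the dominating vertex of a largest block.\qed
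\end{pf}

We turn to the scheme of~\cite{hsuint}, in which a link may also start from a dominating vertex. For equal sizes, the next theorem reduces to the controllability given by~\cite[Lemma~3.8]{hsuint}.

\begin{thm}\label{thm:mixed}
Let $k_1,\dots,k_n\ge3$. Interconnect $A_{k_1},\dots,A_{k_n}$ by the edges $\{w_i,r_{i+1}\}$, $1\le i<n$, where $w_i\in\{t_i,d_i\}$. Suppose that $k_j=\max\{k_1,\dots,k_j\}$ whenever $w_j=d_j$. Then the resulting graph is Laplacian controllable by an input connected to $r_1$, or to the free end of a path of any length attached to $r_1$. In particular, for nondecreasing sizes the exits can be chosen arbitrarily.
\end{thm}
\begin{pf}
By Lemma~\ref{lem:vertex} we may ignore the path. Put $w_n=t_n$, and let $g_i(\lambda)$ now denote the response of the graph formed by blocks $i,\dots,n$. We show that neither \eqref{eq:critt} nor~\eqref{eq:critd} holds at any block $i$.

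For $\lambda=1$, Lemma~\ref{lem:cell}(ii) and induction give $g_{i+1}(1)=\infty\neq-1$. Let $\lambda\in H_{k_i}$. Every $j>i$ with $w_j=d_j$ satisfies $k_j\ge k_i>\lambda$. If $\lambda\ge3$, parts (a) and (b) of Lemma~\ref{lem:large} give $g_{i+1}(\lambda)\in(-\frac12,\infty]$, whereas the values in \eqref{eq:critt} and~\eqref{eq:critd} are less than $-\frac12$. If $\lambda=2$, then $k_i\ge5$, so Lemma~\ref{lem:two} applies to all later blocks and gives $g_{i+1}(2)\in J$. The value in~\eqref{eq:critt} lies in $[-\frac16,0)$ and the value in~\eqref{eq:critd} is less than $-1$. Neither belongs to $J$.\qed
\end{pf}

\begin{exmp}\label{ex:130}
The assumption on the blocks with $w_j=d_j$ cannot be omitted. Take the sizes $(130,3,3,3,3,3,3)$, with dominating exits in the first three blocks and terminal exits in the others. For $\lambda=4$ and $k=3$ we have $\sigma=-\frac13$, $\Delta=-12$ and $c=\frac23$. Formula~\eqref{eq:rec} gives, for $g_7(4),g_6(4),\dots,g_2(4)$, the values
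\[
-\frac5{12},\quad-\frac{11}{24},\quad-\frac{17}{36},\quad-\frac{23}{48},\quad-\frac{19}{132},\quad-\frac{169}{168}.
\]
Since $4\in H_{130}$ and $-\frac{169}{168}=-1-\frac{3}{4\cdot126}$, condition~\eqref{eq:critd} holds at the first block. The graph is not controllable from $r_1$.
\end{exmp}

Finally, Hsu and Yang proposed interconnecting identical graphs that are not antiregular~\cite[Section~4]{hy19}. Lemma~\ref{lem:cell} handles this for all cells, whose cores may be any controllable rooted graphs.

\begin{thm}\label{thm:general}
Let $F_1,\dots,F_n$ be cells with $H(F_1)\subseteq\dots\subseteq H(F_n)$, for instance $n$ copies of one cell. For each $i<n$, join the vertex $t$ or $d$ of $F_i$ to the root of $F_{i+1}$. The resulting graph is Laplacian controllable by an input connected to the root of $F_1$.
\end{thm}
\begin{pf}
Let $\lambda\in H(F_i)\cup\{1\}$. The possibly empty graph formed by $F_{i+1},\dots,F_n$ has response $\infty$ at $\lambda$ by Lemma~\ref{lem:cell}(ii), applied inductively when $\lambda=1$. The values in \eqref{eq:critt} and~\eqref{eq:critd} are finite, so neither condition holds at any cell.\qed
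\end{pf}

\section{Conclusions and Future Works}
We have determined exactly when a cascade of antiregular graphs, linked from terminal to degree-repeating vertices, is Laplacian controllable from its first root. Equality of the sizes is not needed. The only obstruction occurs at the eigenvalue $3$, and it requires a four-vertex block followed, not necessarily at once, by a block with one or two vertices. It can be detected from the sizes alone, avoided by sorting them, or removed with one extra input for each defective block.

For links that start from dominating vertices we have proved only a sufficient condition. Example~\ref{ex:130} suggests that an exact criterion there would involve more delicate arithmetic than congruences modulo $3$. It would also be useful to know which ordering of a given collection of blocks requires the least control energy, since for sizes at least three all orderings are now known to be controllable.

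\begin{thebibliography}{99}
\bibitem{rah09} A. Rahmani, M. Ji, M. Mesbahi, M. Egerstedt, Controllability of multi-agent systems from a graph-theoretic perspective, SIAM J. Control Optim. 48 (2009) 162--186.
\bibitem{ols14} A. Olshevsky, Minimal controllability problems, IEEE Trans. Control Netw. Syst. 1 (2014) 249--258.
\bibitem{par12} G. Parlangeli, G. Notarstefano, On the reachability and observability of path and cycle graphs, IEEE Trans. Automat. Control 57 (2012) 743--748.
\bibitem{agu15} C. O. Aguilar, B. Gharesifard, Laplacian controllability classes for threshold graphs, Linear Algebra Appl. 471 (2015) 575--586.
\bibitem{hsu17} S.-P. Hsu, Constructing a controllable graph under edge constraints, Systems Control Lett. 107 (2017) 110--116.
\bibitem{hsuthr} S.-P. Hsu, Laplacian controllability of threshold graphs, arXiv:1711.10667.
\bibitem{hy19} S.-P. Hsu, P.-Y. Yang, Generalizing Laplacian controllability of paths, arXiv:1902.05671.
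\bibitem{hsuint} S.-P. Hsu, Laplacian controllability of interconnected graphs, arXiv:1808.03022.
\bibitem{and20} M. Andeli\'c, M. Brunetti, Z. Stani\'c, Laplacian controllability for graphs obtained by some standard products, Graphs Combin. 36 (2020) 1593--1602.
\bibitem{als24} B. Alshamary, M. Andeli\'c, E. Doli\'canin, Z. Stani\'c, Controllable multi-agent systems modeled by graphs with exactly one repeated degree, AIMS Math. 9 (2024) 25689--25704.
\bibitem{dor13} F. D\"orfler, F. Bullo, Kron reduction of graphs with applications to electrical networks, IEEE Trans. Circuits Syst. I 60 (2013) 150--163.
\bibitem{alp93} R. C. Alperin, $\mathrm{PSL}_2(\mathbb Z)=\mathbb Z_2*\mathbb Z_3$, Amer. Math. Monthly 100 (1993) 385--386.
\bibitem{chen99} C.-T. Chen, Linear System Theory and Design, 3rd ed., Oxford University Press, 1999.
\bibitem{mer03} R. Merris, Antiregular graphs are universal for trees, Univ. Beograd. Publ. Elektrotehn. Fak. Ser. Mat. 14 (2003) 1--3.
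\bibitem{mer94} R. Merris, Degree maximal graphs are Laplacian integral, Linear Algebra Appl. 199 (1994) 381--389.
\end{thebibliography}
\end{document}
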